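# The Sample Complexity of Wirtinger Flow for Blind Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$ pairs of vectors in $\mathbb C^K$ from $m$ noisy sums of bilinear measurements. Dong and Shi proved that unregularized Wirtinger flow with spectral initialization succeeds with $m\gtrsim(\mu^2+\sigma^2)s^2\kappa^4K\log^8m$ measurements and a step size of order $1/s$. We analyze the same algorithm with any step size up to $2/3$. For Rayleigh channels we determine, up to an absolute constant, the sample size at which all iterates are accurate. For sources of comparable power and bounded noise level it is $K(s+\log K)$, a constant multiple of the number of unknowns once $s\ge\log K$. For arbitrary fixed channels our bound is linear in $s$ and loses a factor $\log^2K$. In both cases the convergence rate is independent of $s$ and $\kappa$. With slightly more samples, every source attains the single-source Cramér–Rao error, including the leading constant.

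## I. Introduction

In blind demixing, several sources send encoded messages through unknown channels, and a receiver records only the sum of the outputs. The task is to recover every message and every channel. With $s$ sources and vectors of length $K$ there are $s(2K-1)$ unknown parameters. We ask whether plain gradient descent succeeds with a comparable number of measurements.

The first guarantees were for convex relaxation. Ahmed, Recht and Romberg [2] treated one source. Ling and Strohmer [3] treated several, with a sample size quadratic in $s$. Jung, Krahmer and Stöger [4] obtained linear dependence on $s$, up to logarithmic factors and for arbitrary source powers. These methods solve a semidefinite program in $sK^2$ variables.

Nonconvex methods use only $2sK$ variables. Gradient descent with an incoherence penalty was analyzed in [5] for one source and in [6] for several. Ma, Wang, Chi and Chen [8] showed that Wirtinger flow [7] needs no penalty for one source. Dong and Shi [1] extended this to noisy demixing and later studied random initialization [9]. The bounds in [1] and [6] are quadratic in $s$, and both papers expect linear dependence to be true. A quadratic bound also appears in the related model of [11]. For one source, Chen, Fan, Wang and Yan [10] obtained nearly minimax error from $\mu^2K\log^9m$ samples. They remark that their method is unlikely to remove the logarithms entirely.

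This paper proves linear dependence on $s$ for the unmodified algorithm of [1]. For Rayleigh channels it also removes every multiplicative logarithm and gives a matching converse. The table compares the results for equal powers and no noise. The coherence parameters $1\le\nu\le\mu$ are defined in Section III.

| Method | Sample size | Iterations for relative error $\varepsilon$ |
|---|---|---|
| Nuclear norm [4] | $sK(\mu^2+\log K)\log^3m$ | semidefinite program |
| Regularized descent [6] | $\mu^2s^2K\log^2m$ | $sm\log(1/\varepsilon)$ |
| Wirtinger flow [1] | $\mu^2s^2K\log^8m$ | $s\log(1/\varepsilon)$ |
| This paper, fixed channels | $K(\nu^2s+\log m)\log^2K$ | $\log(1/\varepsilon)$ |
| This paper, Rayleigh channels | $K(s+\log K)$ | $\log(1/\varepsilon)$ |

As in [8] and [1], we confine the iterates to a region of incoherence and contraction by comparing them with auxiliary trajectories. Such trajectories were used in [12], [13] to remove a quadratic dependence on the rank in matrix sensing. Auxiliary trajectories started at the ground truth appear in [14], and the effect of scaled steps on the convergence rate is studied in [15]. Our two technical lemmas adapt Gallagher's proof of the large sieve [16] and the proof of Chevet's inequality [17].

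Three further steps remove the logarithms. We measure incoherence on windows of consecutive samples. We resample a whole window or a whole source and compare exit times. Finally, we obtain channel incoherence from shift symmetry and Gaussian isoperimetry.

*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_u$ is the orthogonal projector onto the span of $u$. For tuples $Z=(Z_1,\dots,Z_s)$ of matrices and $p=(p_1,\dots,p_s)$ of vectors, $\|Z\|_F^2=\sum_i\|Z_i\|_F^2$ and $\|p\|^2=\sum_i\|p_i\|^2$. The tuple $Z_{[i]}$ keeps block $i$ and sets the others to zero, and $Z_{[-i]}=Z-Z_{[i]}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Sample indices are taken modulo $m$.

## II. Problem Formulation

We use the model of [1]:
$$
y_j=\sum_{i=1}^s b_j^*h_i^\natural x_i^{\natural*}a_{ij}+e_j,\qquad 1\le j\le m.
$$
The $b_j^*$ are the rows of the matrix $B$ formed by the first $K$ columns of the unitary $m\times m$ DFT matrix. The vectors $a_{ij}\sim\mathcal{CN}(0,I_K)$ and the noise terms $e_j\sim\mathcal{CN}(0,\sigma_e^2)$ are independent, where
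$$
\lambda_i=\|h_i^\natural\|\|x_i^\natural\|>0,\qquad d_0^2=\sum_i\lambda_i^2,\qquad \sigma_e^2=\sigma^2d_0^2/m .
$$
We normalize $h_i^\natural=\sqrt{\lambda_i}\,u_i^\natural$ and $x_i^\natural=\sqrt{\lambda_i}\,v_i^\natural$ with unit vectors $u_i^\natural,v_i^\natural$, and put $X_i^\natural=h_i^\natural x_i^{\natural*}$.

Let $A_i$ be the $m\times K$ matrix with rows $a_{ij}^*$. Define
$$
(\mathcal AZ)_j=\sum_ib_j^*Z_ia_{ij},\qquad (\mathcal A^*r)_i=\mathcal A_i^*r=B^*\operatorname{diag}(r)A_i,\qquad \mathcal E=\mathcal A^*\mathcal A-\mathcal I .
$$
Then $\mathbb E\,\mathcal E=0$. The loss is $\|\mathcal AX-y\|^2$ with $X_i=h_ix_i^*$. For $z=(h_i,x_i)_{i\le s}$, the distance used in [1] is
$$
\operatorname{dist}^2(z,z^\natural)=\sum_i\frac1{2\lambda_i}\min_{\alpha\ne0}\big(\|h_i/\bar\alpha-h_i^\natural\|^2+\|\alpha x_i-x_i^\natural\|^2\big).
$$

We consider two signal models. In both, the $\lambda_i$ and $v_i^\natural$ are arbitrary and fixed.

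- **(F) Fixed channels.** The $u_i^\natural$ are arbitrary and fixed, as in [1].
- **(R) Rayleigh channels.** The $u_i^\natural$ are independent, uniform on the unit sphere, and independent of the design and the noise. By conditioning on norms, this covers channels with i.i.d. complex Gaussian taps.

## III. Main Results

### A. Wirtinger Flow Algorithm

**Algorithm 1** ([1]).

1. For each $i$, let $h_i^0x_i^{0*}$ be a best rank-one approximation of $M_i=\mathcal A_i^*y$, with $\|h_i^0\|=\|x_i^0\|$.
2. For $t\ge0$, put $X_i^t=h_i^tx_i^{t*}$ and $G^t=\mathcal A^*(\mathcal AX^t-y)$, and set
$$
h_i^{t+1}=h_i^t-\eta\frac{G_i^tx_i^t}{\|x_i^t\|^2},\qquad x_i^{t+1}=x_i^t-\eta\frac{G_i^{t*}h_i^t}{\|h_i^t\|^2}.
$$

For a rank-one matrix $X=\|X\|uv^*$, let $\mathcal P_XG=P_uG+GP_v$ and $X^\dagger=vu^*/\|X\|$. Multiplying the two updates gives $X_i^{t+1}=\Phi(X_i^t,G_i^t)$, where
$$
\Phi(X,G)=X-\eta\,\mathcal P_XG+\eta^2GX^\dagger G .
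$$
We work with this recursion, which has no scaling ambiguity. We set $\Phi(0,G)=0$. On tuples, $\mathcal P_X$ acts block by block.

### B. Theoretical Results

**Definition 1.** For a tuple of matrices or vectors, let $\|Z\|_B=\max_j(\sum_i\|b_j^*Z_i\|^2)^{1/2}$. The *effective number of sources* and the *joint coherence* are
$$
S=d_0^2/\lambda_{\min}^2,\qquad \nu=\sqrt m\,\|X^\natural\|_B/d_0 .
$$

The parameters of [1] are $\kappa=(\lambda_{\max}/\lambda_{\min})^{1/2}$ and $\mu=\sqrt m\max_{i,j}|b_j^*u_i^\natural|$. They satisfy $s\le S\le s\kappa^4$ and $1\le\nu\le\mu$.

**Theorem 1.** *There are absolute constants $C_1$ and $C\ge100C_1^2$ with the following property. Let $0<\eta\le2/3$ and $K\ge C\log m$. Assume*
$$
\begin{aligned}
&\text{in model (R):}&& m\ge Cm_0, && m_0=K\big[(1+\sigma^2)S+\kappa^4\log m\big];\\
&\text{in model (F):}&& m\ge Cm_0\log^2K, && m_0=K\big[(\nu^2+\sigma^2)S+\log m\big].
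\end{aligned}
$$
*Then, with probability at least $1-m^{-10}$, the iterates of Algorithm 1 satisfy for all $t\ge0$*
$$
\max_i\frac{\|X_i^t-X_i^\natural\|_F}{\lambda_i}\le C_1\sqrt{\frac{m_0}m},\tag{1a}
$$
$$
\|X^t-X^\natural\|_F\le C_1\Big(1-\frac\eta2\Big)^t\lambda_{\min}\sqrt{\frac{sm_0}m}+C_1\sigma_e\sqrt{sK},\tag{1b}
$$
$$
\|X^t\|_B\le C_1\lambda_{\min}\sqrt{\frac{m_0}{Km}} .\tag{1c}
$$
*Moreover, $\operatorname{dist}(z^t,z^\natural)\le C_1\|X^t-X^\natural\|_F/\lambda_{\min}$.*

The sample size of [1, Theorem 1] implies the condition for (F) and gives $\sqrt{sm_0/m}\lesssim\log^{-7/2}m$. The probability bound in that theorem also needs $K\gtrsim\log m$. The contraction factor improves from $1-\Theta(1/(s\kappa))$ to $2/3$. The noise floor in $\operatorname{dist}$ improves from $s^2\kappa^2\sigma\sqrt{K/m}\log m$ to $O(s\kappa^2\sigma\sqrt{K/m})$. We do not claim the entrywise incoherence bounds of [1] at our smaller sample size. Their role is taken by (1c) and by condition (C2) below.

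The next result gives the limiting error of each source.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-m^{-10}$, the sequence $X^t$ converges linearly to a stationary point $\widehat X$ of the loss, and for every $i$*
$$
\|\widehat X_i-X_i^\natural\|_F=(1+O(\chi))\,\sigma_e\sqrt{2K-1},\qquad \chi^2=\frac{m_0+sK(\mu^2+\log m)}m+\frac{\log m}K .
$$

To leading order, $\sigma_e^2(2K-1)$ is the Cramér–Rao bound for source $i$ when all other sources are known. Thus interference costs nothing as $\chi\to0$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge K\ge C$, and assume*
$$
m\le cK\big[(1+\sigma^2)S+\kappa^4\log K\big]\ \text{ in model (R)},\qquad m\le cK(\nu^2+\sigma^2)S\ \text{ in model (F)} .
$$
*If $\lambda_i=\lambda_{\min}$, then $\|X_i^0-X_i^\natural\|_F\ge\lambda_i$ with probability at least $0.9$.*

For $\kappa\le K$, the sample size condition for (R) in Theorem 1 is equivalent, up to constants, to $m\gtrsim K[(1+\sigma^2)S+\kappa^4\log K]$. It is therefore sharp simultaneously in $K$, $s$, $\sigma$ and the source powers. Sharpness here refers to a guarantee that holds from $t=0$ onward, as the guarantee in [1] does. Theorem 3 does not exclude later recovery from a bad initial point.

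**Remark 1.** The term $K\log m$ is also needed for local stability at constant step size. Let $\sigma=0$. The real derivative of the update at $z^\natural$ is similar to $I-\eta H$, where $H$ is symmetric and has the diagonal block $\sum_j|a_{1j}^*v_1^\natural|^2b_jb_j^*$. With probability at least $1-e^{-\sqrt m}$, some $|a_{1j}^*v_1^\natural|^2$ exceeds $\frac12\log m$. The derivative then has an eigenvalue below $-1$ whenever $m<\frac\eta4K\log m$.

## IV. Trajectory Analysis for Blind Demixing

The proof of Theorem 1 has three steps.

- **Local geometry.** We define a region in which $\mathcal A$ is nearly isometric on differences and one step contracts (Lemmas 1–3).
- **Iterates.** We start an auxiliary trajectory at the ground truth and show that it is unlikely ever to leave the region (Lemmas 4–6).
- **Initial point.** The first phase of this trajectory computes the spectral initialization, so Algorithm 1 is a limit of auxiliary trajectories (Lemma 7).

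By homogeneity, assume $\lambda_{\min}=1$. Fix a large absolute constant $L$, and then take $C$ large in terms of $L$. In Lemmas 1–9, hidden constants do not depend on $L$ or $C$. Put
$$
\epsilon=L\sqrt{m_0/m},\qquad \beta=\epsilon/\sqrt K,\qquad n=\lceil m/K\rceil .
$$
The assumptions give
$$
m^{-1}\le\epsilon\le L^{-10},\qquad s+\log m\le\epsilon^2n,\qquad \max(\sigma_e,\,d_0/\sqrt m)\le\beta/L .\tag{2}
$$
In addition, $\epsilon\log K\le L^{-10}$ in (F), and $\kappa^2\sqrt{\log m/m}\le\beta/L$ in (R).

Write $e=\sigma_e\zeta$ and, in (R), $u_i^\natural=\gamma_i/\|\gamma_i\|$, with $\zeta$ and $\gamma_i$ standard complex Gaussian. All randomness is then contained in the standard complex Gaussian vector $\omega=(A,\zeta)$ or $\omega=(A,\zeta,\gamma)$.

### A. Characterizing Local Geometry in the Region of Incoherence and Contraction

A *window* is one of the $m$ cyclic intervals of length $n$. For a matrix or vector $g$ with $m$ rows, let $g_W$ be its restriction to the rows in $W$, and set
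$$
\|g\|_W=n^{-1/2}\|g_W\|,\qquad \|g\|_{\rm loc}=\max_W\|g\|_W .
$$
We write $g_j$ for the transpose of the $j$th row. For a tuple $q$ of vectors, let $A[q]=[A_1q_1,\dots,A_sq_s]\in\mathbb C^{m\times s}$, and put $g^\natural=A[v^\natural]$. Define the cone
$$
\mathcal C=\{(p_iv_i^{\natural*})_i\}\ \cup\ \{(u_iq_i^*)_i:\ \|u_i\|=1,\ \|u\|_B\le4\beta\},
$$
where $p$ and $q$ are arbitrary.

**Lemma 1.** *There is an event $\Omega$ of probability $1-O(m^{-60})$ on which the following hold.*

- **(G1)** $|\langle Z,\mathcal EZ'\rangle|\lesssim\epsilon\|Z\|_F\|Z'\|_F$ *for all $Z,Z'\in\mathcal C$.*
- **(G2)** $\|A[q]\|_{\rm loc}\lesssim\max_i\|q_i\|+\sqrt{K/n}\,\|q\|$ *for all $q$.*
- **(G3)** $\|\mathcal A_i^*r\|\lesssim\|r\|+\sqrt K\|r\|_{\rm loc}$ *for all $i$ and $r$.*
- **(G4)** *With $\hat g=[g^\natural,\bar\zeta]$, we have $\|\sum_{j\in J}(\hat g_j\hat g_j^*-I)\|\lesssim\epsilon n$ for every cyclic interval $J$ of length at most $n$. In particular, $\|g^\natural\|_{\rm loc}+\|\zeta\|_{\rm loc}\lesssim1$.*
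- **(G5)** $\|X^\natural\|_B\le\beta/4$ *and $\|A\|_F\le m$. For all $i$, $\|M_i-X_i^\natural\|\lesssim\epsilon$ and $\|\mathcal A_i^*e\|\lesssim\sigma_e\sqrt K$. In (R), $\min_i\|\gamma_i\|\ge\sqrt K/2$.*

*Proof.* See Appendix B.

For a tuple $X$ of rank-one matrices, put
$$
\Delta=X-X^\natural,\qquad w_i(X)=\Delta_i^*u_i^\natural/\lambda_i,\qquad \xi_i=v_i^\natural+w_i(X)=X_i^*u_i^\natural/\lambda_i .
$$
The region of incoherence and contraction is defined by
$$
\|\Delta_i\|_F\le3L\epsilon\lambda_i\quad\text{for all }i,\tag{C0}
$$
$$
\|X\|_B\le\beta,\tag{C1}
$$
$$
\|A[w(X)]\|_{\rm loc}\le L^2\epsilon .\tag{C2}
$$
Under (C0) we have $\|w_i(X)\|\le3L\epsilon$, and $X_i=p_i\xi_i^*$ for some vector $p_i$.

**Lemma 2.** *Suppose $\Omega$ holds, $X$ satisfies (C0), and $\|X\|_B\le2\beta$.*

*(a) Assume $\|A[w(X)]\|_{\rm loc}\le2L^2\epsilon$. Let $X'$ be a tuple of rank-one matrices with $\min_i\|X_i'\|\ge1/2$ and $\|X'\|_B\le2\beta$. Let $Z$ belong to $\mathcal C$, or be $X-X'$ with any set of blocks replaced by zero. Then, for every $r$,*
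$$
\|\mathcal P_X\mathcal EZ\|_F\lesssim L^2\epsilon\|Z\|_F,\qquad \|\mathcal AZ\|\lesssim\|Z\|_F,\qquad \|\mathcal P_X\mathcal A^*r\|_F\lesssim\|r\| .
$$

*(b) Assume $\|A[w(X)]\|_W\le1$ for a window $W$. Let $Y=\theta X-X^\natural$ with $\theta\in\{0,1\}$. Then $\|\mathcal AY-e\|_W\lesssim\beta$, and the same holds with $Y_{[-i]}$ in place of $Y$.*

*Proof.* See Appendix C.

**Lemma 3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $X,X'$ be rank-one matrices with norms in $[\lambda/2,2\lambda]$, and let $D=X-X'$. If $\|D\|_F,\|G\|,\|G'\|\le\delta_0\lambda$, then*
$$
\|\Phi(X,G)-\Phi(X',G')\|_F\le\Big(1-\frac{3\eta}4\Big)\|D\|_F+2\eta\|\mathcal P_X(G-G'-D)\|_F .\tag{3}
$$

*Proof.* See Appendix D.

By Minkowski's inequality, (3) also holds for tuples whose blocks satisfy these assumptions with $\lambda=\lambda_i$.

### B. Establishing Iterates in the Region of Incoherence and Contraction

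Fix an integer $t_0\ge1$. Let $\theta_t=0$ for $t<0$ and $\theta_t=1$ for $t\ge0$. In this subsection and its proofs, $X^t$ denotes the *auxiliary trajectory*
$$
X^{-t_0}=X^\natural,\qquad X_i^{t+1}=\Phi(X_i^t,G_i^t),
$$
where
$$
Y^t=\theta_tX^t-X^\natural,\qquad r^t=\mathcal AY^t-e,\qquad E^t=\mathcal A^*r^t-Y^t,\qquad G^t=\Delta^t+E^t .
$$
For $t\ge0$ this is the update of Algorithm 1. For $t<0$ we have $G_i^t=X_i^t-M_i$, so the trajectory performs rank-one approximation of $M_i$.

We monitor one more condition:
$$
\|\mathcal P_{X_i^t}E_i^t\|_F\le L\epsilon\lambda_i\quad\text{and}\quad\|G_i^t\|\le L^3\epsilon\lambda_i\quad\text{for all }i.\tag{C3}
$$
Let $\tau$ be the first time at which (C1), (C2) or (C3) fails. Primes refer to the same construction with other data $\omega'$. We write
$$
D^t=X^t-X'^t,\qquad \tilde r^t=\theta_t\mathcal AX'^t-y,\qquad f_t=\|\mathcal P_{X^t}(\mathcal A^*\tilde r^t-\mathcal A'^*r'^t)\|_F .
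$$

**Lemma 4.** *(a) Condition (C0) holds for all $t\le\tau$.*

*(b) On $\Omega$, $\|X^{t+2}-X^{t+1}\|_F\le(1-\eta/2)\|X^{t+1}-X^t\|_F$ whenever $t+1<\tau$ and $t\ne-1$. Also, $\sum_{t<\tau}\|X^{t+1}-X^t\|_F\le d_0$.*

*(c) If $\omega\in\Omega$, $\tau\le\tau'$, and $\|D_i^{-t_0}\|_F\le\delta_0\lambda_i/2$ for all $i$, then*
$$
\sup_{t\le\tau}\|D^t\|_F\le\|D^{-t_0}\|_F+4\sup_{t<\tau}f_t .
$$

*Proof.* See Appendix E.

Let $\mathcal F_W$ be the event that $\Omega$ holds, $\tau<\infty$, and (C2) fails on the window $W$ at time $\tau$. Let $\mathcal F_i$ be the event that $\Omega$ holds, $\tau<\infty$, and at time $\tau$ conditions (C1) and (C2) hold while (C3) fails for source $i$.

**Lemma 5.** *Each of the events $\mathcal F_W$ and $\mathcal F_i$ has probability at most $2m^{-28}$.*

*Proof.* See Appendix F.

It remains to rule out an exit through (C1). This step is the reason for the different sample sizes in the two models.

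**Lemma 6.** *For every $t_0$, $\mathbb P(\Omega\cap\{\tau=\infty\})\ge1-m^{-20}$.*

*Proof.* See Appendix G.

### C. Establishing the Initial Point in the Region of Incoherence and Contraction

**Lemma 7.** *With probability at least $1-m^{-20}$, the event $\Omega$ holds, the iterates of Algorithm 1 satisfy (C0)–(C3) for all $t\ge0$, and $\max_i\|X_i^0-X_i^\natural\|_F\lesssim\epsilon$.*

*Proof.* By Lemma 6 and Fatou's lemma, with probability at least $1-m^{-20}$ the event $\Omega$ holds and $\tau=\infty$ for infinitely many $t_0$.

By (G5), $M_i$ has a unique best rank-one approximation $X_i^{\rm sp}$, and $\|X_i^{\rm sp}-M_i\|+\|X_i^{\rm sp}-X_i^\natural\|_F\lesssim\epsilon$. The matrix $X_i^{\rm sp}-M_i$ annihilates the leading singular vectors on both sides. Hence $\Phi(X_i^{\rm sp},X_i^{\rm sp}-M_i)=X_i^{\rm sp}$.

Compare the auxiliary trajectory with this fixed point for $t<0$. The last term of (3) vanishes, so at time $0$ their distance in each block is $O((1-3\eta/4)^{t_0})$. Let $t_0\to\infty$ along the values with $\tau=\infty$. The update is continuous on tuples of nonzero rank-one matrices, and (C0)–(C3) are closed conditions. By induction on $t$, they pass to the iterates of Algorithm 1. ∎

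*Proof of Theorem 1.* Work on the event of Lemma 7. The bounds (1a) and (1c) are (C0) and (C1). Apply (3) with $X'=X^\natural$ and $G'=0$, and use $E^t=\mathcal E\Delta^t-\mathcal A^*e$ and Lemma 2(a). This gives
$$
\|\Delta^{t+1}\|_F\le(1-\eta/2)\|\Delta^t\|_F+4\eta\sqrt s\max_i\|\mathcal A_i^*e\| .
$$
Now (1b) follows from (G5) and $\|\Delta^0\|_F\lesssim\sqrt s\,\epsilon$.

Finally, write $X_i^t=p_i\xi_i^*$. Then $\|\xi_i-v_i^\natural\|\le\|\Delta_i^t\|_F/\lambda_i$, and $p_i=X_i^t\xi_i/\|\xi_i\|^2=\lambda_iu_i^\natural+O(\|\Delta_i^t\|_F)$. The pair $(p_i/\sqrt{\lambda_i},\sqrt{\lambda_i}\,\xi_i)$ is a rescaling of $(h_i^t,x_i^t)$. This proves the bound on $\operatorname{dist}$. ∎

## V. Conclusion

For Rayleigh channels of comparable power, unregularized Wirtinger flow with constant step size demixes $s$ sources from $O(K(s+\log K))$ measurements, and this order is sharp for the algorithm. For fixed channels the sample size is linear in $s$, as anticipated in [1]. Two questions remain open here. One is whether the factor $\log^2K$ for fixed channels is needed. The other is whether the iterations can recover a weak source that the spectral initialization misses.

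## Appendix A. Technical Lemmas

Write $[\![V]\!]=(\mathbb E|V|^k)^{1/k}$ with $k=60\log m$. By Markov's inequality, $|V|\le3[\![V]\!]$ with probability at least $1-m^{-60}$. A maximum of at most $m^2$ variables increases $[\![\cdot]\!]$ by at most a factor $2$.

We use the following standard Gaussian facts [17], [18].

- A $\Lambda$-Lipschitz function $V$ of a standard Gaussian vector satisfies $[\![V-\mathbb EV]\!]\lesssim\Lambda\sqrt{\log m}$.
- If $\mathbb P(H)\ge1/2$, the points at distance at least $R$ from $H$ have probability at most $e^{-R^2/2}$ (isoperimetry).
- Of two centered Gaussian processes, one with larger $L^2$ increments has larger expected supremum (Sudakov–Fernique).
- For $N$ independent standard Gaussian vectors in $\mathbb C^d$, $\|\sum_j(\Gamma_j\Gamma_j^*-I)\|\lesssim\sqrt{N(d+u)}+d+u$ with probability at least $1-2e^{-u}$.

Let $\Gamma$ be a standard complex Gaussian matrix with $m$ rows and at most $2s$ columns. The last fact and (2) give
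$$
\Big[\!\!\Big[\max_{|J|\le n}\Big\|\sum_{j\in J}(\Gamma_j\Gamma_j^*-I)\Big\|\Big]\!\!\Big]\lesssim\epsilon n,\qquad [\![\,\|\Gamma\|_{\rm loc}]\!]\lesssim1,\tag{4}
$$
where $J$ ranges over cyclic intervals.

We also use Gaussian decoupling. If $Q$ is real-bilinear with values in a seminormed space and $\omega'$ is an independent copy of $\omega$, then
$$
[\![\,\|Q(\omega,\omega)-\mathbb EQ(\omega,\omega)\|\,]\!]\le2[\![\,\|Q(\omega,\omega')\|\,]\!].\tag{5}
$$
Indeed, by Jensen's inequality the mean may be replaced by $Q(\omega',\omega')$. The difference is then $Q(\omega_+,\omega_-)+Q(\omega_-,\omega_+)$, where $\omega_\pm=(\omega\pm\omega')/\sqrt2$ are independent copies of $\omega$.

For $p=(p_1,\dots,p_d)$ and $g\in\mathbb C^{m\times d}$, put $F_j(p)=(b_j^*p_i)_{i\le d}$ and $(T_gp)_j=g_j^*F_j(p)$. Thus
$$
\mathcal A\big((p_iq_i^*)_i\big)=T_{A[q]}\,p .
$$

**Lemma 8.** *Let $m\ge8K$ and $K\ge2$.*

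*(a) $\|T_g\|\lesssim\|g\|_{\rm loc}$. In particular, $\|B^*\operatorname{diag}(r)\|\lesssim\|r\|_{\rm loc}$.*

*(b) $\|T_gp\|_W\lesssim\|g\|_W\|p\|_B$ for every window $W$.*

*(c) Suppose the matrices $Q_j$ satisfy $\|\sum_{j\in J}Q_j\|\le\delta n$ for all cyclic intervals of length at most $n$. Then, for every $l$,*
$$
\Big|\sum_jF_j(p')^*Q_jF_j(p)\Big|\lesssim\delta\|p'\|\|p\|,\qquad \Big\|\sum_j(b_l^*b_j)Q_jF_j(p)\Big\|\lesssim\delta\log K\,\|p\|_B .
$$

*Proof.* For a sequence $F$ and a window $W=\{j_0,\dots,j_0+n-1\}$, put $\phi_{j_0}=F_{j_0}$ and $\phi_k=F_k-F_{k-1}$ for the other $k\in W$. Let $V_W(F)=\sum_{k\in W}\|\phi_k\|$. Substituting $F_j=\sum_{k\le j}\phi_k$ gives
$$
\|T_gp\|_W\le\|g\|_WV_W(F(p)),\qquad \Big\|\sum_{j\in W}F_j'^*Q_jF_j\Big\|\le\delta n\,V_W(F')V_W(F).
$$
In the second bound $F'$ may also be scalar valued. Each index lies in exactly $n$ windows. It therefore suffices to prove, with $F=F(p)$ and $\psi_j=b_l^*b_j$, that
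$$
\sum_WV_W(F)^2\lesssim\|p\|^2,\qquad \max_WV_W(F)\lesssim\|p\|_B,\qquad \sum_WV_W(\psi)\lesssim\log K .
$$

By Parseval's identity, $\sum_j\|F_j\|^2=\|p\|^2$ and $\sum_j\|F_j-F_{j-1}\|^2\le(2\pi K/m)^2\|p\|^2$. The first bound follows from Cauchy–Schwarz and $nK\le2m$.

For the second, write $F_j=f(2\pi j/m)$, where $f$ is a vector-valued trigonometric polynomial of degree less than $K$. Bernstein's inequality $\|f'\|_\infty\le K\|f\|_\infty$ gives $\|f\|_\infty\le\|p\|_B+(\pi K/m)\|f\|_\infty$. Hence $\|f\|_\infty\le2\|p\|_B$, and
$$
\|F_j-F_{j-1}\|\le4\pi(K/m)\|p\|_B .\tag{6}
$$
This proves the second bound.

For the third, let $d$ be the cyclic distance from $j$ to $l$. The geometric sum $\psi_j$ and all its partial sums have modulus at most $\min(K/m,1/(2d))$. The difference $\psi_j-\psi_{j-1}$ is the same sum with extra coefficients of size and total variation $O(K/m)$. Summation by parts bounds it by $O(K/m)\min(K/m,1/d)$. Thus $\sum_j|\psi_j|+n\sum_j|\psi_j-\psi_{j-1}|\lesssim\log K$. ∎

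For fixed $r$, the matrix $B^*\operatorname{diag}(r)$ has rank at most $K$. Lemma 8(a) and the norm bound for a $K\times K$ Gaussian matrix give
$$
[\![\,\|\mathcal A_i^*r\|\,]\!]\lesssim\sqrt K\|r\|_{\rm loc}.\tag{7}
$$

**Lemma 9.** *Let $\mathcal N$ be a real seminorm on $\mathbb C^{m\times s}$. Suppose $\mathcal N(\Xi)\le\Lambda$ whenever every column of $\Xi$ has norm at most $1$. If $\Gamma$ is a standard complex Gaussian $m\times s$ matrix, then*
$$
\Big[\!\!\Big[\sup_{\|q_1\|=\dots=\|q_s\|=1}\mathcal N(A[q])\Big]\!\!\Big]\lesssim\mathbb E\,\mathcal N(\Gamma)+\sqrt K\Lambda .
$$

*Proof.* Write $\mathcal N(\Xi)=\sup_{z}\operatorname{Re}\langle z,\Xi\rangle$, where $z=[z_1,\dots,z_s]$ ranges over the dual ball. Every such $z$ has $\sum_i\|z_i\|\le\Lambda$. For unit vectors $q_i,q_i'$,
$$
\|z_iq_i^*-z_i'q_i'^*\|_F\le2\|z_i-z_i'\|+\big\|\,\|z_i\|q_i-\|z_i'\|q_i'\big\| .
$$
So the increments of $\operatorname{Re}\sum_iz_i^*A_iq_i$ are dominated by those of
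$$
\sqrt5\operatorname{Re}\Big(\langle z,\Gamma\rangle+\sum_i\|z_i\|\,\tilde\gamma_i^*q_i\Big),
$$
where the $\tilde\gamma_i$ are further independent standard Gaussian vectors in $\mathbb C^K$. Since $\log s\le K$, we have $\mathbb E\max_i\|\tilde\gamma_i\|\lesssim\sqrt K$. Sudakov–Fernique gives the claim in expectation. The supremum is $\Lambda$-Lipschitz in $A$ and $\log m\le K$, so concentration finishes the proof. ∎

## Appendix B. Proof of Lemma 1

It suffices to bound the relevant quantities in $[\![\cdot]\!]$. Property (G4) is (4).

**(G1).** Let $\mathcal Z=\{Z\in\mathcal C:\|Z\|_F\le1\}$. For any seminorm $N\le\ell\|\cdot\|$ on $\mathbb C^m$, we claim that
$$
\Big[\!\!\Big[\sup_{Z\in\mathcal Z}N(\mathcal AZ)\Big]\!\!\Big]\lesssim\Big[\!\!\Big[\sup_{\|p\|\le1}N(T_\Gamma p)\Big]\!\!\Big]+\epsilon\ell .\tag{8}
$$
For tuples $(p_iv_i^{\natural*})_i$ this holds because $g^\natural$ has the law of $\Gamma$. The remaining tuples have the form $(\alpha_iu_iq_i^*)_i$ with unit vectors $u_i,q_i$, $\|\alpha\|\le1$ and $\|u\|_B\le4\beta$. Apply Lemma 9 to $\mathcal N(\Xi)=\sup_{\alpha,u}N(T_\Xi(\alpha_iu_i)_i)$. By Cauchy–Schwarz,
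$$
\|T_\Xi(\alpha_iu_i)_i\|^2\le16\beta^2\sum_i|\alpha_i|^2\sum_j|\Xi_{ji}|^2 .
$$
So we may take $\Lambda=4\beta\ell$, and (8) follows.

Taking $N=\|\cdot\|$ and using Lemma 8(a) and (4), we get $[\![\sup_{\mathcal Z}\|\mathcal AZ\|]\!]\lesssim1$ and $[\![\,\|T_\Gamma\|\,]\!]\lesssim1$. Now apply (5). Then apply (8) twice, first conditionally on $A'$ and then conditionally on $\Gamma$:
$$
\Big[\!\!\Big[\sup_{Z,Z'\in\mathcal Z}|\langle Z,\mathcal EZ'\rangle|\Big]\!\!\Big]\le2\Big[\!\!\Big[\sup_{Z,Z'\in\mathcal Z}|\langle\mathcal AZ,\mathcal A'Z'\rangle|\Big]\!\!\Big]\lesssim[\![\,\|T_\Gamma^*T_{\Gamma'}\|\,]\!]+\epsilon .
$$
The first term on the right is $O(\epsilon)$. This follows from Lemma 8(c) with $Q_j=\Gamma_j\Gamma_j'^*$ and from (4) applied to $[\Gamma,\Gamma']$.

**(G2).** Apply Lemma 9 to $\mathcal N(\Xi)=\sup_\alpha\|\Xi\operatorname{diag}(\alpha)\|_{\rm loc}$, where $\|\alpha\|_\infty\le1$ and $\|\alpha\|\le\sqrt{n/K}$. Here $\mathbb E\mathcal N(\Gamma)\lesssim1$ and $\Lambda=K^{-1/2}$. The claim follows by homogeneity.

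**(G3).** Apply Lemma 9 with one column to $\mathcal N(\Xi)=\sup_r\|B^*\operatorname{diag}(r)\Xi\|$, where $\|r\|\le1$ and $\|r\|_{\rm loc}\le K^{-1/2}$. Lemma 8(a) gives both $\mathcal N(\Xi)\lesssim\|\Xi\|_{\rm loc}$ and $\Lambda\lesssim K^{-1/2}$.

**(G5).** The bounds on $\|A\|_F$ and $\|\gamma_i\|$ follow from Gaussian concentration. The bound on $\mathcal A_i^*e$ follows from (7) and (4).

In (F), $\|X^\natural\|_B\le\beta/L$ by the definition of $m_0$. In (R), concentration of $(\sum_i\lambda_i^2|b_j^*\gamma_i|^2)^{1/2}$ gives, with the required probability,
$$
\|X^\natural\|_B\lesssim(d_0+\kappa^2\sqrt{\log m})/\sqrt m\lesssim\beta/L .
$$
Condition on channels satisfying this bound. The $y_j$ are independent centered Gaussians of variance at most $\beta^2$, so $[\![\,\|y\|_{\rm loc}]\!]\lesssim\beta$. Since $\mathbb EM_i=X_i^\natural$, (5) and (7) give $[\![\,\|M_i-X_i^\natural\|\,]\!]\le2[\![\,\|\mathcal A_i^*y'\|\,]\!]\lesssim\sqrt K\beta=\epsilon$. ∎

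## Appendix C. Proof of Lemma 2

(a) By (G1), $\|\mathcal AZ\|\lesssim\|Z\|_F$ on $\mathcal C$. Let $\mathcal C_X$ be the union of $\mathcal C$ and all tuples $(p_i\xi_i^*)_i$. Such a tuple has norm comparable to $\|p\|$. It is the sum of $(p_iv_i^{\natural*})_i\in\mathcal C$ and $Z^1=(p_iw_i(X)^*)_i$. By (C0) and Lemma 8(a),
$$
\|Z^1\|_F+\|\mathcal AZ^1\|\lesssim L^2\epsilon\|p\| .
$$
Hence $|\langle Z,\mathcal EZ'\rangle|\lesssim L^2\epsilon\|Z\|_F\|Z'\|_F$ and $\|\mathcal AZ\|\lesssim\|Z\|_F$ for all $Z,Z'\in\mathcal C_X$.

The unit left singular vectors of $X$ and $X'$ satisfy $\|u\|_B,\|u'\|_B\le4\beta$. So for any tuple $V$, $\mathcal P_XV$ is a sum of two elements of $\mathcal C_X$ of norm at most $\|V\|_F$. Likewise, $D=X-X'$ splits as $D_i=D_iP_{\xi_i}+D_i(I-P_{\xi_i})$. The second term equals $-X_i'(I-P_{\xi_i})$, so both parts lie in $\mathcal C_X$. This remains true after blocks are set to zero. The claims follow by duality, since $\mathcal P_X$ is self-adjoint.

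(b) Write $X_i=p_i\xi_i^*$ and $X_i^\natural=p_i^\natural v_i^{\natural*}$. Then $\|p\|_B+\|p^\natural\|_B\lesssim\beta$, and
$$
\mathcal AY-e=\theta\,T_{g^\natural+A[w(X)]}\,p-T_{g^\natural}p^\natural-\sigma_e\zeta .\tag{9}
$$
Apply Lemma 8(b) and (G4). For $Y_{[-i]}$, set $p_i=p_i^\natural=0$. ∎

## Appendix D. Proof of Lemma 3

Let $\Pi_XZ=Z-(I-P_u)Z(I-P_v)$ be the projector onto the tangent space at $X$. Since $X^\dagger=X^*/\|X\|_F^2$, we have $\|X^\dagger-X'^\dagger\|_F=\|D\|_F/(\|X\|\|X'\|)$. From $P_u=XX^\dagger$ and $P_v=X^\dagger X$ we get $\|P_u-P_{u'}\|_F+\|P_v-P_{v'}\|_F\lesssim\|D\|_F/\lambda$. Also, $D-\Pi_XD=-(P_{u'}-P_u)X'(P_{v'}-P_v)$. Therefore
$$
\|(\mathcal P_X-\mathcal P_{X'})Z\|_F+\|(\Pi_X-\Pi_{X'})Z\|_F\lesssim\frac{\|D\|_F\|Z\|}\lambda,\qquad \|D-\Pi_XD\|_F\lesssim\frac{\|D\|_F^2}\lambda .\tag{10}
$$

The operator $\mathcal P_X$ has eigenvalues $1$ and $2$ on the range of $\Pi_X$, and vanishes on its orthogonal complement. Since $|1-2\eta|\le1-\eta$,
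$$
\|D-\eta\mathcal P_XD\|_F\le(1-\eta)\|D\|_F+\eta\|D-\Pi_XD\|_F .
$$
With $H=G-G'-D$, the difference $\Phi(X,G)-\Phi(X',G')$ equals
$$
(D-\eta\mathcal P_XD)-\eta\mathcal P_XH-\eta(\mathcal P_X-\mathcal P_{X'})G'+\eta^2R,
$$
where
$$
R=(G-G')X^\dagger G+G'X^\dagger(G-G')+G'(X^\dagger-X'^\dagger)G' .
$$
For every $Z$, both $\|Zv\|$ and $\|u^*Z\|$ are at most $\|\mathcal P_XZ\|_F$. Hence $\|R\|_F\lesssim\delta_0(\|\mathcal P_XH\|_F+\|D\|_F)$. By (10), the whole difference has norm at most
$$
(1-\eta+O(\eta\delta_0))\|D\|_F+\eta(1+O(\delta_0))\|\mathcal P_XH\|_F .
$$
This gives (3) for small $\delta_0$. ∎

## Appendix E. Proof of Lemma 4

(a) Suppose (C0) holds at a time $t<\tau$. Apply (3) to block $i$ with $X'=X_i^\natural$ and $G'=0$. By (C3),
$$
\|\Delta_i^{t+1}\|_F\le(1-3\eta/4)\,3L\epsilon\lambda_i+2\eta L\epsilon\lambda_i\le3L\epsilon\lambda_i .
$$

(b) For $t\ne-1$ and $D=X^{t+1}-X^t$, we have $G^{t+1}-G^t-D=\theta_t\mathcal ED$. The contraction follows from (3) and Lemma 2(a). By (C3), every step before $\tau$ has length at most $3\eta L^3\epsilon d_0$. Summing one geometric series for each phase bounds the total length by $12L^3\epsilon d_0\le d_0$.

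(c) We have $G^t=(1-\theta_t)X^t+\mathcal A^*r^t$ and $r^t=\tilde r^t+\theta_t\mathcal AD^t$. Hence
$$
G^t-G'^t-D^t=\theta_t\mathcal ED^t+\mathcal A^*\tilde r^t-\mathcal A'^*r'^t .
$$
For $t<\tau$, part (a) gives $\|D_i^t\|_F\le\delta_0\lambda_i$. Then (3) and Lemma 2(a) yield $\|D^{t+1}\|_F\le(1-\eta/2)\|D^t\|_F+2\eta f_t$. Iterating proves the claim. ∎

## Appendix F. Proof of Lemma 5

Let $\omega'$ be obtained from $\omega$ by independently resampling one block of design entries. Given the other coordinates, $\omega$ and $\omega'$ are independent and identically distributed. Jensen's inequality and symmetry give, for every event $\mathcal F$,
$$
\mathbb P(\mathcal F)^2\le\mathbb P(\omega,\omega'\in\mathcal F)\le2\,\mathbb P(\omega,\omega'\in\mathcal F,\ \tau\le\tau').\tag{11}
$$
We show that the last probability is at most $2m^{-56}$. The ground truth is unchanged, so $D^{-t_0}=0$.

To obtain bounds uniform in time, we use a net. On $\Omega$, the path up to time $\tau$ has length at most $d_0\le\sqrt m$. We can therefore select at most $m^4$ of its points so that every point is within $m^{-3}$ of a selected point of the same phase. The selection depends only on the data generating the path. The quantities in (12) and (13) below are $m^2$-Lipschitz in the point when $\|A\|_F,\|A'\|_F\le m$. Since $\epsilon\ge m^{-1}$, it suffices to bound them at the selected points.

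**1) Windows.** Resample $(a_{ij})_{i\le s,\,j\in W}$. For a fixed $X$ satisfying (C0), the matrix $A[w(X)]$ has independent Gaussian entries of variance at most $(3L\epsilon)^2$. The rows of $A$ in $W$ are independent of $\omega'$, and those of $A'$ are independent of $\omega$. By (4) and the net, outside an event of probability $2m^{-56}$, the assumption $\omega,\omega'\in\mathcal F_W$ implies
$$
\|A[w(X'^t)]\|_W\lesssim L\epsilon\quad(t\le\tau'),\qquad \|A'[w(X^t)]\|_W\lesssim L\epsilon\quad(t\le\tau).\tag{12}
$$

Assume (12) and $\tau\le\tau'$, and let $t<\tau$. The two designs agree off $W$, so $\|A'[w(X^t)]\|_{\rm loc}\le2L^2\epsilon$. Thus Lemma 2(a) applies at $X^t$ for both designs. The vectors $\tilde r^t$ and $r'^t$ also agree off $W$, and their contributions to $f_t$ cancel there. By Lemma 2(a) and (b),
$$
f_t\lesssim\|\tilde r^t_W\|+\|r'^t_W\|\lesssim\beta\sqrt n .
$$
Lemma 4(c) gives $\|D^\tau\|_F\lesssim\beta\sqrt n$. Apply (G2) to $q=w(X^\tau)-w(X'^\tau)$, for which $\max_i\|q_i\|\le6L\epsilon$ and $\|q\|\le\|D^\tau\|_F$. Together with (12), this gives
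$$
\|A[w(X^\tau)]\|_W\lesssim L\epsilon+\sqrt{K/n}\,\beta\sqrt n\lesssim L\epsilon .
$$
For large $L$ the left side is less than $L^2\epsilon$, which contradicts $\omega\in\mathcal F_W$.

**2) Sources.** Resample $A_i$, and put $\rho^t=\mathcal A'Y'^t_{[-i]}-e$. This vector is a function of $\omega'$, so it is independent of $A_i$. If $\omega'\in\mathcal F_i$, Lemma 2(b) gives $\|\rho^t\|_{\rm loc}\lesssim\beta$ for all $t\le\tau'$. By (7) and the net, outside an event of probability $m^{-56}$, the assumption $\omega,\omega'\in\mathcal F_i$ implies
$$
\|\mathcal A_i^*\rho^t\|\lesssim\epsilon\qquad(t\le\tau').\tag{13}
$$

Assume (13) and $\tau\le\tau'$. Fix $t<\tau$ and omit it from the notation. We have $\tilde r=\rho+\mathcal AY'_{[i]}$ and $r'=\rho+\mathcal A'Y'_{[i]}$, so
$$
\mathcal A^*\tilde r-\mathcal A'^*r'=(\mathcal A^*\rho)_{[i]}-E'_{[i]}+\mathcal EY'_{[i]}-(\mathcal E'Y'_{[i]})_{[-i]} .
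$$
We bound the four terms after applying $\mathcal P_X$.

- The first is $O(\epsilon)$ by (13).
- The second is $O(L\epsilon\lambda_i)$ by (C3) for $X'$, (C0) and (10).
- The third is $O(L^2\epsilon\lambda_i)$ by Lemma 2(a), because $Y'_{[i]}$ is either $-X^\natural_{[i]}$ or $\Delta_{[i]}-D_{[i]}$.
- The fourth is $O(L^2\epsilon\lambda_i)$ by Lemma 2(a) for the design $A'$ at the point $X_{[-i]}+X'_{[i]}$. This point satisfies the assumptions of that lemma because $A_k'=A_k$ for $k\ne i$.

Lemma 4(c) now gives $\|D^\tau\|_F\lesssim L^2\epsilon\lambda_i$.

If $\tau<0$, then $E_i^\tau=X_i^\natural-M_i$, and (C3) holds by (G5) and (C0). So $\tau\ge0$. At time $\tau$, with $Z=D_{[-i]}+\Delta_{[i]}$,
$$
r=\rho+\mathcal AZ,\qquad E_i=\mathcal A_i^*\rho+(\mathcal EZ)_i .\tag{14}
$$
Both trajectories satisfy (C0)–(C2) at this time. By Lemma 2(a),
$$
\|\mathcal P_{X_i}E_i\|_F\lesssim\epsilon+L^4\epsilon^2\lambda_i\lesssim\epsilon\lambda_i .
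$$
Lemma 2 also gives $\|r-\rho\|\lesssim L^2\epsilon\lambda_i$ and $\|r-\rho\|_{\rm loc}\lesssim\beta$. Hence (G3) and (13) give $\|G_i\|=\|\mathcal A_i^*r\|\lesssim L^2\epsilon\lambda_i$. For large $L$, both inequalities in (C3) hold for source $i$. This contradicts $\omega\in\mathcal F_i$.

In both cases, (11) completes the proof. ∎

## Appendix G. Proof of Lemma 6

By Lemmas 1 and 5, the union of $\Omega^c$ and all the events $\mathcal F_W,\mathcal F_i$ has probability at most $m^{-25}$. Outside this union, an exit must violate (C1).

**1) Fixed channels.** We show that on $\Omega$, condition (C1) holds at time $t+1$ whenever $t<\tau$. Omit the time index and use the notation of (9), with $g=A[\xi]$. Since $b_l^*=\sum_j(b_l^*b_j)b_j^*$,
$$
(b_l^*E_i\xi_i)_{i\le s}=\sum_j(b_l^*b_j)\Big[\theta(g_jg_j^*-\Lambda_1)F_j(p)-(g_jg_j^{\natural*}-\Lambda_2)F_j(p^\natural)-g_j\zeta_j\sigma_e\Big].
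$$
Here $\Lambda_1=\operatorname{diag}(\|\xi_i\|^2)$ and $\Lambda_2=\operatorname{diag}(v_i^{\natural*}\xi_i)$ are both $I+O(L\epsilon)$.

By (G4) and (C2), each of $g_jg_j^*-\Lambda_1$, $g_jg_j^{\natural*}-\Lambda_2$ and $g_j\zeta_j$ sums to $O(L^2\epsilon n)$ in norm over any interval of length at most $n$. The constant sequence $\sigma_e$ has the form $F_j(p')$, because the first column of $B$ is constant. Lemma 8(c) therefore gives
$$
\|(E_i\xi_i)_i\|_B\lesssim L^2\epsilon\,\beta\log K\le L^{-8}\beta .
$$
With $v_i=\xi_i/\|\xi_i\|$, it follows that $\|(E_iv_i)_i\|_B\le\beta/4$.

Write $X_i=\|X_i\|u_iv_i^*$. The update factors as
$$
X_i^{t+1}=\big[(1-\eta)X_iv_i+\eta X_i^\natural v_i-\eta E_iv_i\big]\big[v_i-\eta G_i^*u_i/\|X_i\|\big]^* .
$$
By (C3), the second factor has norm at most $1+\eta/2$. Hence
$$
\|X^{t+1}\|_B\le(1+\eta/2)(1-\eta+\eta/4+\eta/4)\beta\le\beta .
$$

**2) Rayleigh channels.** We prove by induction on $t$ that $\mathbb P(\Omega\cap\{\tau>t\})\ge1-m^{-20}$. For $t=-t_0-1$ this is Lemma 1. Assume it for $t-1$, so that $H=\Omega\cap\{\tau\ge t\}$ has probability at least $0.9$. Define
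$$
U_l=\max_{-t_0\le k\le t}\Big(\sum_i\|b_l^*X_i^k\|^2\Big)^{1/2}.
$$

*Symmetry.* There is a diagonal unitary matrix $\Theta$ with $b_{j+1}^*=b_j^*\Theta$. The substitution $(a_{ij},\zeta_j,\gamma_i)\mapsto(a_{i,j+1},\zeta_{j+1},\Theta\gamma_i)$ preserves the law of $\omega$. It replaces every $X_i^k$ by $\Theta X_i^k$. Thus all the $U_l$ have the same distribution.

On $H$, Parseval's identity, the triangle inequality and Lemma 4(b) give
$$
\Big(\sum_lU_l^2\Big)^{1/2}\le\|X^\natural\|_F+\sum_{k<t}\|X^{k+1}-X^k\|_F\le2d_0 .
$$
By (2), the fraction of indices $l$ with $U_l>\beta/2$ is then at most $16/L^2\le0.1$. Averaging over $l$ gives $\mathbb P(U_l>\beta/2)\le0.2$ for every $l$. So $H_l=H\cap\{U_l\le\beta/2\}$ has probability at least $0.7$.

*Isoperimetry.* Let $\mathcal B_l$ be the event that $\Omega$ holds, $\tau\le t$, and $\sum_i\|b_l^*X_i^\tau\|^2>\beta^2$. We claim that $\mathcal B_l$ is at distance at least $R=8\sqrt{\log m}$ from $H_l$.

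Suppose instead that $\omega\in\mathcal B_l$, $\omega'\in H_l$ and $\|\omega-\omega'\|<R$. Then $\tau\le t\le\tau'$. By (G5),
$$
\|X_i^\natural-X_i'^\natural\|_F\le4\lambda_i\|\gamma_i-\gamma_i'\|/\sqrt K .
$$
This is at most $\delta_0\lambda_i/2$ because $K\ge C\log m$. It also gives $\|D^{-t_0}\|_F\le4\kappa^2R/\sqrt K$. At each time before $\tau$,
$$
\tilde r-r'=(\mathcal A-\mathcal A')Y'-\mathcal A(X^\natural-X'^\natural)-\sigma_e(\zeta-\zeta').
$$
The first term has norm at most $\|Y'\|_B\|A-A'\|_F\le2\beta R$. The second is $O(\kappa^2R/\sqrt K)$, since $X^\natural-X'^\natural\in\mathcal C$. The third has norm at most $\beta R$. Moreover, Lemmas 8(a) and 2(b) give
$$
\|(\mathcal A-\mathcal A')^*r'\|_F\le\|B^*\operatorname{diag}(r')\|\,\|A-A'\|_F\lesssim\beta R .
$$
Write $\mathcal A^*\tilde r-\mathcal A'^*r'=\mathcal A^*(\tilde r-r')+(\mathcal A-\mathcal A')^*r'$. Lemmas 2(a) and 4(c) now yield
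$$
\|D^\tau\|_B\le\sqrt{K/m}\,\|D^\tau\|_F\lesssim\beta\sqrt{\frac{K\log m}m}+\kappa^2\sqrt{\frac{\log m}m}\lesssim\frac\beta L .
$$
But the definitions of $\mathcal B_l$ and $H_l$ force $\|D^\tau\|_B>\beta/2$. This contradiction proves the claim.

Isoperimetry gives $\mathbb P(\mathcal B_l)\le m^{-32}$. Hence $\mathbb P(\Omega^c\cup\{\tau\le t\})\le m^{-25}+m^{-31}\le m^{-20}$. This completes the induction, and letting $t\to\infty$ proves the lemma. ∎

## Appendix H. Proof of Theorem 2

On the event of Lemma 7, the contraction argument of Lemma 4(b) applies to Algorithm 1. So $X^t$ converges linearly to a fixed point satisfying (C0)–(C3). Denote this point by $X$. Then
$$
\|\mathcal P_{X_i}G_i\|_F=\eta\|G_iX_i^\dagger G_i\|_F\le2L^3\epsilon\|\mathcal P_{X_i}G_i\|_F .
$$
Hence $\mathcal P_XG=0$, which means that $X$ is stationary.

Fix $i$ and resample $A_i$. Assume the event of Lemma 7 for both data sets, and let $X'$ be the second limit. Put
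$$
\delta=L^2\epsilon,\qquad \Sigma=\|\Delta_i\|_F+\|\Delta_i'\|_F,\qquad \rho=\mathcal A'\Delta'_{[-i]}-e .
$$
For $k\ne i$,
$$
E_k-E_k'=(\mathcal ED_{[-i]}+\mathcal E\Delta_{[i]}-\mathcal E'\Delta'_{[i]})_k .
$$
Apply (3) to these blocks of the two fixed points, and use Lemma 2(a) as in Appendix F. We get $\|D_{[-i]}\|_F\lesssim\delta(\|D_{[-i]}\|_F+\Sigma)$, and so $\|D_{[-i]}\|_F\lesssim\delta\Sigma$.

Now (14) and $\Pi_{X_i}G_i=0$ give $\|\Pi_{X_i}(\Delta_i+\mathcal A_i^*\rho)\|_F\lesssim\delta\Sigma$. By independence and (7), $\|\mathcal A_i^*\rho\|\lesssim\epsilon$ except with probability $m^{-60}$. Writing $\Pi=\Pi_{X_i^\natural}$ and using (10), we obtain
$$
\|\Delta_i+\Pi\mathcal A_i^*\rho\|_F\lesssim\delta\Sigma .\tag{15}
$$

The vector $o=\mathcal A'\Delta'_{[-i]}$ is independent of $A_i$. By Lemma 2(a) and (1b), $\|o\|\lesssim\sigma_e\sqrt{sK}$. Given $\omega'$, the row $u_i^{\natural*}\mathcal A_i^*o$ has independent Gaussian entries of variance at most $\mu^2\|o\|^2/m$. The Gaussian vector $(\mathcal A_i^*o)v_i^\natural$ has expected squared norm $K\|o\|^2/m$. So, except with probability $O(m^{-60})$,
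$$
\|\Pi\mathcal A_i^*o\|_F\lesssim\sqrt{K(\mu^2+\log m)/m}\,\|o\|\lesssim\chi\,\sigma_e\sqrt K .
$$
By (G1), the $2K-1$ nonzero singular values of $\Pi\mathcal A_i^*$ are $1+O(\epsilon)$. Since $e$ is independent of the design and the channels, except with probability $m^{-60}$,
$$
\|\Pi\mathcal A_i^*e\|_F=(1+O(\epsilon))\,\sigma_e\big(\sqrt{2K-1}+O(\sqrt{\log m})\big).
$$

Put $a=\sigma_e\sqrt{2K-1}$. These estimates and (15) give
$$
\big|\,\|\Delta_i\|_F-a\,\big|\lesssim(\chi+\epsilon)a+\delta\Sigma .
$$
The same bound holds for $\Delta_i'$ with the roles of the two data sets exchanged. Adding the two bounds and absorbing $\delta\Sigma$ yields $\Sigma\lesssim(1+\chi)a$. Since $\delta\le\min(1,L^3\chi)$ and $L$ is an absolute constant, $\|\Delta_i\|_F=(1+O(\chi))a$. A union bound over $i$ finishes the proof. ∎

## Appendix I. Proof of Theorem 3

Normalize $\lambda_i=\lambda_{\min}=1$ and condition on the channels. The $y_j$ are independent complex Gaussians of variance $\|F_j(p^\natural)\|^2+\sigma_e^2$, where $p_k^\natural=\lambda_ku_k^\natural$.

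Choose $l$ with $\|F_l(p^\natural)\|=\|X^\natural\|_B$. There are at least $m/(8\pi K)$ indices $j$ with $|j-l|\le m/(8\pi K)$. For these, $|b_j^*b_l|\ge K/(2m)$, and $\|F_j(p^\natural)\|\ge\|X^\natural\|_B/2$ by (6). If $m<8K$, only $j=l$ occurs and (6) is not needed. Hence
$$
Q=\sum_j|y_j|^2\frac{|b_j^*b_l|^2}{\|b_l\|^2}\qquad\text{satisfies}\qquad \mathbb EQ\gtrsim\|X^\natural\|_B^2+\sigma_e^2=\frac{(\nu^2+\sigma^2)S}m .
$$
The variable $Q$ is a sum of independent exponential variables, with means $\alpha_j$, say. For $u>0$,
$$
\mathbb P(Q\le u)\le3\,\mathbb E\exp(-Q/u)=3\prod_j(1+\alpha_j/u)^{-1}\le3u/\mathbb EQ .
$$
So $Q\ge\mathbb EQ/300$ with probability at least $0.99$.

The matrix $A_i(I-P_{v_i^\natural})$ is independent of $y$. Given $y$, the row $b_l^*M_i(I-P_{v_i^\natural})/\|b_l\|$ is Gaussian in $K-1$ dimensions with variance $Q$ per coordinate. With probability at least $0.95$, therefore,
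$$
\|X_i^0\|_F^2=\|M_i\|^2\gtrsim K(\nu^2+\sigma^2)S/m .\tag{16}
$$
In (F), for small $c$ this gives $\|X_i^0\|_F\ge2$, and hence $\|X_i^0-X_i^\natural\|_F\ge1$.

In (R), we always have $\nu^2S\ge S$. We also have $\nu^2S\ge\kappa^4m\max_j|b_j^*u_k^\natural|^2$, where $k$ is a strongest source. Choose $\lfloor m/n\rfloor\gtrsim K$ indices at mutual cyclic distance at least $n=\lceil m/K\rceil$. The corresponding unit vectors $b_j/\|b_j\|$ have inner products of modulus at most $1/2$. Sudakov–Fernique, comparing with independent Gaussians, and Gaussian concentration give
$$
m\max_j\frac{|b_j^*\gamma_k|^2}{\|\gamma_k\|^2}\gtrsim\log K
$$
with probability at least $0.99$ for large $K$. On this event $\nu^2S\gtrsim S+\kappa^4\log K$, and (16) again proves the claim. ∎
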